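# S-trace: The Exact Sample-Size Exponent for Correcting Policy Lag from Stored Actor States

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much policy lag can be corrected in a partially observed task when, as in IMPALA, the learner sees an unroll and a stored summary of the past instead of a whole episode. In our model each episode contributes its return and one fixed-size record. The record holds a fraction $f$ of the episode's bits and is written by an arbitrary program that does not know the target policy. Let $K$ be the lag, measured on the scale of the Kullback–Leibler divergence between episodes. We consider reactive policies, in the limit of large lag, large observations and per-step importance ratios close to one. There, the worst-case number of episodes needed to evaluate the target policy has a sharp threshold at

$$\exp\Big((1+o(1))\,K\,\frac{\operatorname{arcosh}(1/f)}{\sqrt{1-f^2}}\Big).$$

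The lower bound holds for every record and every estimator. It is attained by S-trace, which stores randomly scattered steps and uses signed weights. Averages of returns with non-negative weights have the larger exponent $K/f$. A fixed burn-in window that omits a constant fraction of the episode, combined with a small recurrent state, attains no exponent linear in $K$.

## 1. Introduction

Separating actors from the learner is a standard way to scale reinforcement learning. Its price is policy lag: the data come from a behaviour policy $\mu$ that is older than the learner's policy $\pi$. IMPALA (Espeholt et al., 2018) corrects the lag with V-trace. In a tabular Markov decision process, V-trace converges to the value of $\pi$ when its weights $\rho_t$ are not truncated.

That analysis leaves out one part of the architecture. IMPALA runs on partially observed tasks and cuts episodes into unrolls. Whatever happened before an unroll accompanies it only as a stored LSTM state. The earlier actions were also off-policy, and they shaped the hidden state of the environment, but V-trace does not reweight them. An actor that knew $\pi$ could store the product of their importance ratios, a single number. Because of the lag, it must summarise the past for a policy it has not seen.

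We determine the best that any summary and any learner can do, provided that the learner does not rejoin unrolls from the same episode. With whole episodes, importance sampling corrects a lag $K$ using about $e^K$ samples. For reactive policies in the asymptotic regime of Section 3, records that hold a fraction $f$ of an episode need about $e^{K\Phi(f)}$ samples, where

$$\Phi(f)=\frac{\operatorname{arcosh}(1/f)}{\sqrt{1-f^2}}. \tag{1}$$

The function $\Phi$ decreases to $1$ as $f\to1$ and grows like $\ln(2/f)$ as $f\to0$.

The matching algorithm, the **S**cattered **trace** (S-trace), departs from current practice in two ways. It remembers scattered steps in place of a contiguous window, and it uses signed weights in place of truncated ratios. We prove that neither the fixed window nor non-negative weights can reach (1). We also show that the problem is far harder when the target policy has even one bit of memory.

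## 2. Related Work

Retrace (Munos et al., 2016) and V-trace control variance by truncating ratios. Rowland et al. (2020) and Schmitt et al. (2020) study the resulting trade-offs in fully observed problems. Kapturowski et al. (2019) measured the staleness of stored recurrent states and introduced burn-in, which replays a window of past steps. Their evidence is empirical.

Off-policy evaluation under partial observability has been studied with complete trajectories available (Hu & Wager, 2023; Zhang & Jiang, 2024; Jajoo, 2026). Hu and Wager weight a window of recent steps and prove minimax rates under a mixing assumption. We assume no mixing, and our obstacle is the summary itself.

Our upper bound borrows from population recovery, where complex analysis is used to undo random erasures (Moitra & Saks, 2013; Polyanskiy et al., 2017; De et al., 2020). The estimator is a Carleman formula for analytic continuation (Aizenberg, 1993; see also Batenkov et al., 2019). Tang et al. (2020) also expand values in powers of the importance ratio minus one.

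Our lower bound hides a function along a random direction, as in Diakonikolas et al. (2017). It bounds what a short message reveals, in the spirit of Gavinsky et al. (2007) and Shamir (2014). It also uses the Hermite diagonalisation of a Gaussian kernel (Zhu et al., 1998).

The closest result is that of Chatterjee & Diaconis (2018). They show that importance sampling needs about $\exp(\mathrm{KL})$ samples when the log-weight is concentrated, which corresponds to our endpoint $f=1$. We know of no earlier determination of the exponent for $f<1$, where both the summary and the estimator must be optimised.

## 3. Stored-State Architectures

An episode of a partially observed Markov decision process has $H$ steps. At step $t$ the actor sees a frame $o_t\in\{0,1\}^b$ and takes an action $a_t$ from a fixed finite set with at least two elements. The episode has a return $R\in[-1,1]$, whose mean under $\pi$ is $V^\pi$.

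Except in Section 5.4, the policies $\mu_t(a|o)$ and $\pi_t(a|o)$ are *reactive*: they depend on the time and the current frame. We assume that $\pi$ is absolutely continuous with respect to $\mu$, and write

$$\xi_t=\frac{\pi_t(a_t|o_t)}{\mu_t(a_t|o_t)}-1,\qquad v_t=\mathbb E_\mu[\xi_t^2\mid\mathcal F_{t-1}],$$

where $\mathcal F_{t-1}$ contains everything up to action $a_{t-1}$. The lag condition is that, almost surely,

$$|\xi_t|\le\beta\ \text{ for all }t,\qquad \sum_{t=1}^H v_t\le2K. \tag{2}$$

The KL divergence from episodes under $\pi$ to episodes under $\mu$ is then at most $(1+O(\beta))K$.

The actors run $N$ independent episodes under $\mu$. From episode $i$ the learner receives the return $R_i$ and a *record* $M_i\in\{0,1\}^s$. The record may be any function of that episode's frames, actions and return, of earlier records and returns, of $\mu$, and of a public random seed. It may not depend on $\pi$. The learner knows both policies, has unlimited computation, and outputs $\hat V$. The minimax error is

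$$\mathcal E=\inf_{\text{records},\ \hat V}\ \ \sup_{\text{tasks and policies satisfying (2)}}\ \mathbb E|\hat V-V^\pi|.$$

The output $\hat V=0$ shows that $\mathcal E\le1$. Our asymptotic statements concern sequences of problems with

$$K\to\infty,\quad b\to\infty,\quad \beta\to0,\quad \frac{K}{H\beta^2}\to0,\quad \frac{s}{Hb}\to f\in(0,1). \tag{3}$$

Any growing lag $K=o(H)$ is allowed, by taking $\beta=(K/H)^{1/4}$.

### 3.1 Scope of the Model

For IMPALA, the record consists of the final unroll, its stored state, and any burn-in steps. In our hard tasks the only reward comes at the end, and the other unrolls have a distribution known in advance. Independent draws of those unrolls are therefore useless. The lower bounds thus cover every learner, V-trace included, that is fed independently sampled unrolls produced without access to $\pi$.

Two restrictions matter. First, a learner that rejoins all the unrolls of an episode has $f=1$. Second, $s$ caps each record, as the size of a recurrent state does. Under a budget on the average size, actors could simply send a few episodes whole.

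## 4. S-trace

### 4.1 S-trace target

Fix $p\in(0,1)$. The actor tosses independent coins $B_t\sim\mathrm{Bernoulli}(p)$. It stores the coins, and it stores $(o_t,a_t)$ whenever $B_t=1$. For a complex number $w$, the learner forms the target

$$\Psi(w)=R\prod_{t=1}^H\Big(1+\frac{wB_t\xi_t}{p}\Big). \tag{4}$$

The coins are independent of the episode, so

$$\mathbb E\Psi(w)=F(w):=\mathbb E_\mu\Big[R\prod_{t=1}^H(1+w\xi_t)\Big],\qquad F(1)=V^\pi .$$

For $w\in[0,1]$, $F(w)$ is the value of the policy $(1-w)\mu+w\pi$. We write $\hat F$ for the average of (4) over the $N$ records.

**Remark 1.** The estimate $\hat F(1)$ is unbiased at every lag, with variance at most $e^{2K/p}/N$ (Lemma 1). S-trace improves on it by estimating $F$ on an ellipse around the origin and continuing the estimate to $w=1$.

### 4.2 Evaluation algorithm

Fix $\eta\in(0,1)$ and set

$$\theta=\operatorname{arcosh}(1/p),\qquad c=\frac{\sqrt{1+\eta}}{\sinh\theta},\qquad A=(1+\eta)\coth\theta .$$

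Note that $\Phi(p)=\theta\coth\theta$. Let $\alpha_*$ solve $c\sinh\alpha_*=1$. Since $\sinh(\theta/2)\le\frac12\sinh\theta$, we have $\theta/2<\alpha_*<\theta$. Define

$$Q(\zeta)=\exp\Big(-\lceil KA\rceil\,\zeta+\tfrac12Kc^2\cosh\theta\,\cosh(2\zeta-\theta)\Big).$$

For a polynomial $P$ and a real $\alpha\ne\alpha_*$, let

$$I_\alpha[P]=\frac1{2\pi}\int_{-\pi}^{\pi}P(c\sinh\zeta)\,\frac{Q(\zeta)/Q(\alpha_*)}{e^{\zeta-\alpha_*}-1}\,d\omega,\qquad \zeta=\alpha+i\omega. \tag{5}$$

The S-trace estimate is $\hat V=-\operatorname{Re}I_{\theta/2}[\hat F]$, clipped to $[-1,1]$. Before clipping, it is an average of returns with real weights that may be negative.

## 5. Limits of Lag Correction

Table 1 compares the exponents. All proofs are in the Supplementary Material.

| Record and estimator | Threshold for $(\ln N)/K$ | $f=0.5$ | $f=0.1$ | $f=0.01$ |
|---|---|---|---|---|
| Best possible (S-trace) | $\Phi(f)$ | 1.52 | 3.01 | 5.30 |
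| Best record, non-negative weights | $1/f$ | 2 | 10 | 100 |
| Fixed window and $o(Hb)$ further bits | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

*Table 1. Worst-case thresholds for reactive policies in regime (3).*

### 5.1 Optimal Exponent

**Theorem 1.** *In regime (3),*

$$\mathcal E\to0\ \text{ if }\ \liminf\frac{\ln N}{K}>\Phi(f),\qquad \mathcal E\to1\ \text{ if }\ \limsup\frac{\ln N}{K}<\Phi(f).$$

*The first limit is attained by S-trace.*

A budget of $N$ episodes therefore corrects a lag of about $(\ln N)/\Phi(f)$. Beyond that lag, no method improves on the constant answer zero. The hard tasks use two actions and a hidden state that is a single running sum. They remain hard if the learner is told everything about the task except one sign.

**Remark 2.** The lower bound also applies to policy gradients. Append one action $a\in\{\pm1\}$, uniform under both policies, and multiply the return by it. The derivative of the new value with respect to the mean of $a$ is the old $V^\pi$. The new action is independent of the rest of the episode and can be treated as part of the seed.

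### 5.2 Non-negative Weights

Truncated and self-normalised importance sampling both produce estimates of the form $\sum_iW_iR_i$ with $W_i\ge0$.

**Theorem 2.** *Suppose that records do not depend on returns, and that $\hat V=\sum_iW_iR_i$, where the $W_i\ge0$ are functions of all the records, the seed and the two policies. For this class, both limits in Theorem 1 hold with $1/f$ in place of $\Phi(f)$.*

With $f=1/\cosh\theta$, the inequality $\Phi(f)<1/f$ reads $\theta<\sinh\theta$. Non-negative weights therefore lose a factor exponential in the lag for every $f<1$, however they are truncated.

### 5.3 Burn-in

**Corollary 1.** *Assume the first four limits in (3), and fix $\gamma>0$. Suppose that each record contains the steps in a fixed set of at most $(1-\gamma)H$ positions, together with $o(Hb)$ arbitrary further bits. If $\ln N=O(K)$, the minimax error over such protocols tends to $1$.*

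Storing a random 1% of the steps thus gives a finite exponent. Storing the last 99%, together with any small recurrent state, does not.

### 5.4 Recurrent Targets

S-trace needs to compute $\xi_t$ from one stored step. The next result shows that this restriction cannot be dropped. It adapts the argument that parities are hard to learn from short messages (Steinhardt et al., 2016).

**Theorem 3.** *Let $H\ge2$ and $0<\beta\le1$, and allow $\pi$ one bit of memory. If $N\le2^{(H-1)b-s-2}$, every protocol has error at least $\beta/4$ on some task that satisfies (2) with $K=\beta^2/2$.*

Here $|V^\pi-V^\mu|=O(\beta)$, so below this sample size no correction gains more than a constant factor over ignoring the lag. The cost $2^{Hb-s}$ is tight up to a factor $2^{O(H+b)}$. Indeed, an actor can send an episode whole whenever all but its last $s-1$ bits match the seed.

## 6. Conclusion

In partially observed tasks, the stored state limits how far IMPALA's lag correction can be improved. For reactive policies and independently sampled unrolls, we have found the exact exponent of this limit in regime (3). It is attained by scattered steps and signed weights, and it is missed by fixed windows and by non-negative weights.

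These results are worst-case, and we make no empirical claim for S-trace. We leave open the exponent for small frames, the exponent for lags proportional to $H$, and the case of recurrent policies that forget quickly.

# Supplementary Material

Constants $C$ may change from line to line. They depend only on fixed parameters such as $p$, $f$ and $\eta$.

## A. Analysis of S-trace

### A.1 Moment bounds

**Lemma 1.** *Assume (2), and let $L=\prod_t(1+B_t\xi_t/p)$.*

1. *If $\beta|\operatorname{Re}w|<1$, then $|F(w)|\le\exp\big(K(\operatorname{Im}w)^2/(1-\beta|\operatorname{Re}w|)\big)$.*
2. *For all $w$, $\mathbb E|\Psi(w)|^2\le\exp(2K|w|^2/p)$.*
3. *If $\beta<p$ and $1<q\le2$, then $L>0$, $\mathbb EL=1$ and $\mathbb EL^q\le\exp\big(q(q-1)K/(p-\beta)\big)$.*

*Proof.* Add the coins to the filtration. The $\xi_t$ are martingale differences. Suppose that $X_t\ge0$ is adapted and that $\mathbb E[X_t|\mathcal F_{t-1}]\le1+\kappa v_t$ for a constant $\kappa\ge0$. The partial products of $X_te^{-\kappa v_t}$ then form a supermartingale, so (2) gives $\mathbb E\prod_tX_t\le e^{2\kappa K}$. We apply this three times, using $|R|\le1$.

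For part 1, write $w=x+iy$ and use

$$|1+w\xi_t|=\sqrt{(1+x\xi_t)^2+y^2\xi_t^2}\le1+x\xi_t+\frac{y^2\xi_t^2}{2(1-\beta|x|)}.$$

For part 2, the conditional mean of $|1+wB_t\xi_t/p|^2$ is $1+|w|^2v_t/p$.

For part 3, put $Y=B_t\xi_t/p$, which has conditional mean zero and conditional variance $v_t/p$. Taylor's theorem gives

$$(1+Y)^q\le1+qY+\frac{q(q-1)}{2(1-\beta/p)}Y^2. \qquad\square$$

### A.2 Error of the contour estimate

**Proposition 1.** *For $p,\eta\in(0,1)$ there are $C,\delta,\beta_0>0$ with the following property. If (2) holds with $\beta\le\beta_0$, and $\ln N\ge(1+\eta)\Phi(p)K$, then S-trace satisfies $\mathbb E|\hat V-V^\pi|\le Ce^{-\delta K/2}$.*

**Remark 3.** The lines $\alpha=\theta/2$ and $\alpha=\theta$ map to two confocal ellipses. The multiplier $Q$ cancels the sampling noise on the inner ellipse and the growth of $F$ on the outer one.

*Proof.* For $P=F$, the integrand of (5) is $2\pi i$-periodic in $\zeta$. In the rectangle $\theta/2\le\alpha\le\theta$, $|\omega|\le\pi$, its only singularity is at $\alpha_*$, with residue $F(1)$. The horizontal sides cancel, so

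$$V^\pi=I_\theta[F]-I_{\theta/2}[F]. \tag{6}$$

Define

$$h(\zeta)=A(\alpha-\theta)+\tfrac12c^2\cosh\theta\,\big[\cosh\theta-\cosh(2\alpha-\theta)\cos2\omega\big].$$

For $w=c\sinh\zeta$ we have $\operatorname{Im}w=c\cosh\alpha\sin\omega$ and $|w|^2=\frac12c^2(\cosh2\alpha-\cos2\omega)$. Since $\cosh\theta=1/p$, it follows that

$$h=(\operatorname{Im}w)^2\ \text{ on }\alpha=\theta,\qquad h=\frac{|w|^2}{p}-\frac{A\theta}2\ \text{ on }\alpha=\frac\theta2. \tag{7}$$

On the real axis, $h$ is strictly concave, with $h(\theta)=0$ and $h'(\theta)=A-c^2\cosh\theta\sinh\theta=0$. Hence $\delta:=-h(\alpha_*)$ is positive.

Up to an additive constant, $\ln|Q(\zeta)|$ equals $-Kh(\zeta)-(\lceil KA\rceil-KA)\alpha$. The denominator in (5) is bounded away from zero on both vertical sides. On those sides, therefore,

$$\left|\frac{Q(\zeta)/Q(\alpha_*)}{e^{\zeta-\alpha_*}-1}\right|\le Ce^{-Kh(\zeta)-\delta K}. \tag{8}$$

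On the side $\alpha=\theta$, $w$ is bounded. By (7) and part 1 of Lemma 1, we can choose $\beta_0$ so that $|F(w)|\le e^{Kh+\delta K/2}$ there. Thus $|I_\theta[F]|\le Ce^{-\delta K/2}$.

On the side $\alpha=\theta/2$, part 2 of Lemma 1 gives $\mathbb E|\hat F(w)-F(w)|\le e^{K|w|^2/p}/\sqrt N$. By (7) and (8),

$$\mathbb E\big|I_{\theta/2}[\hat F-F]\big|\le Ce^{-\delta K}\,\frac{e^{KA\theta/2}}{\sqrt N}\le Ce^{-\delta K},$$

because $A\theta=(1+\eta)\Phi(p)$. Substitute both bounds into (6). Taking the real part and clipping cannot increase the error. $\square$

### A.3 Upper bounds in Theorems 1 and 2

For Theorem 1, choose $p<f$ and $\eta\in(0,1)$ with $(1+\eta)\Phi(p)<\liminf(\ln N)/K$. Use only $N_0=\lceil e^{(1+\eta)\Phi(p)K}\rceil$ records.

Fix $p'\in(p,f)$. The coins and $p'H$ steps occupy $p'Hb+O(H)$ bits, which is eventually less than $s$. By Hoeffding's inequality, an actor keeps more than $p'H$ steps with probability at most $e^{-2(p'-p)^2H}$. Since $K=o(H)$, the probability that any of the $N_0$ records overflows tends to zero. The error is at most $2$ on that event, and Proposition 1 completes the proof.

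For Theorem 2, choose $p<f$ and $\eta\in(0,1)$ with $(1+\eta)/p<\liminf(\ln N)/K$. Use $N_0=\lceil e^{(1+\eta)K/p}\rceil$ records and the truncated weights (Ionides, 2008)

$$W_i=\min(L_i,\bar\rho)/N_0,\qquad \bar\rho=N_0/K .$$

The variance of the estimate is at most $\bar\rho\,\mathbb EL/N_0=1/K$. Its bias is at most $\bar\rho^{\,1-q}\,\mathbb EL^q$. With $q=1+\eta/2$, this tends to zero by part 3 of Lemma 1. Giving weight zero to records that overflow adds at most $\bar\rho\,e^{-2(p'-p)^2H}\to0$ to the error. $\square$

## B. Lower Bounds

In all hard tasks, the frames are independent and uniform, and $\mu$ is uniform on two actions $\pm1$. Under $\mu$, the trajectory $x=(o_t,a_t)_{t\le H}$ is uniform on a finite set $\mathcal X$.

### B.1 What a record reveals

A deterministic record partitions $\mathcal X$ into at most $2^s$ cells. A *twin pair* $(x,x')$ consists of a uniform $x$ and a uniform draw $x'$ from the cell of $x$. Let $J$ be the number of steps at which their frames agree.

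**Lemma 2.** *For any such partition and any $D\subseteq\mathcal X^2$,*

$$\Pr[(x,x')\in D]\le2^s\max_x\frac{|\{y:(x,y)\in D\}|}{|\mathcal X|}.$$

*In particular, in regime (3), $\Pr[J>f_+H]\le e^{-\Omega(Hb)}$ for every fixed $f_+>f$, uniformly over partitions.*

*Proof.* A cell $S$ contributes $|D\cap S^2|/(|\mathcal X||S|)$, which is at most the displayed maximum. Sum over the cells. For the second claim, a union bound over the set of agreeing steps gives $2^{s+H-f_+Hb}$. $\square$

Next, let $g_z:\mathcal X\to[-1+\gamma,1-\gamma]$ be functions indexed by a random $z$. For $\sigma\in\{-1,0,1\}$, consider the task whose return $R\in\{\pm1\}$ has conditional mean $\sigma g_z(x)$. Let $P_{z,\sigma}$ be the joint law of the seed and all records and returns.

**Lemma 3.** *Suppose that $\mathbb E[g_z(x)g_z(x')]\le\Delta$ for every partition into at most $2^s$ cells, where $z$ is independent of the twin pair. Then every protocol satisfies*

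$$\mathbb E_z\,\mathrm{TV}(P_{z,1},P_{z,-1})\le\sqrt{2N\Delta/\gamma}.$$

*Proof.* The law $P_0=P_{z,0}$ does not depend on $z$. Condition on the seed and the earlier data. For each value $r$ of the next return, the next record defines a partition of $\mathcal X$. Let $\bar g_z(m,r)$ be the average of $g_z$ over the cell labelled $m$.

The likelihood ratio of $(m,r)$ against $P_0$ is $1+Y$, where $Y=\sigma r\bar g_z(m,r)$. Under $P_0$, $Y$ has mean zero. Its second moment is the twin correlation of $g_z$, averaged over $r$. Since $1+Y\ge\gamma$,

$$-\ln(1+Y)\le-Y+\frac{Y^2}{1+Y}\le-Y+\frac{Y^2}{\gamma}.$$

In the chain rule for $\mathrm{KL}(P_0\|P_{z,\sigma})$, the past is drawn from $P_0$, so the partitions are independent of $z$. Hence $\mathbb E_z\mathrm{KL}(P_0\|P_{z,\sigma})\le N\Delta/\gamma$. Apply Pinsker's and Jensen's inequalities for $\sigma=\pm1$, and add the two bounds. $\square$

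If $v(z)=\mathbb E_\pi g_z(x)$, the two tasks have values $\pm v(z)$. The inequality $|\hat V-v|+|\hat V+v|\ge2|v|$ shows that any estimator, even one that knows $z$, has error at least

$$|v(z)|\,\big(1-\mathrm{TV}(P_{z,1},P_{z,-1})\big) \tag{9}$$

on one of them.

### B.2 The target policy

Fix $\eta\in(0,1)$, and put $\lambda^2=2(1-\eta)K$ and $\epsilon=\lambda/\sqrt H$. Draw independent standard normal variables $z_t(o)$, one for each time and frame. Let $[\,\cdot\,]_\beta$ denote clipping to $[-\beta,\beta]$, and define

$$\pi_t(a|o)=\tfrac12\big(1+a\,[\epsilon z_t(o)]_\beta\big),\qquad Z(x)=\frac1{\sqrt H}\sum_{t=1}^Ha_tz_t(o_t).$$

The environment keeps the partial sums of $Z$ as its hidden state. We use three facts.

**(a) The lag condition holds with probability tending to one.** The sum $\sum_tv_t$ is at most $\lambda^2$ times the average of the $H2^b$ variables $z_t(o)^2$. This average tends to $1$ in probability.

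**(b) Under $\pi$, $Z$ lies in $T=[(1-\eta)\lambda,2\lambda]$ with probability tending to one.** Here the probability is over both $z$ and the episode. The summands $a_tz_t(o_t)$ are then independent, with second moment $1$. Their mean is $\mathbb E[z\,[\epsilon z]_\beta]=(1-o(1))\epsilon$, because $\beta/\epsilon\to\infty$. Thus $Z$ has mean $(1-o(1))\lambda$ and variance at most $1$. Apply Chebyshev's inequality.

**(c) For fixed $x,x'$ and random $z$, the pair $(Z(x),Z(x'))$ is jointly normal.** Both coordinates are standard, and their correlation is $H^{-1}\sum_ta_ta'_t\mathbf 1\{o_t=o'_t\}$. Its absolute value is at most $J/H$.

### B.3 A return that records cannot detect

For a bounded $g:\mathbb R\to\mathbb R$, write $G(\varrho)=\mathbb E[g(U)g(U')]$, where $(U,U')$ is a standard normal pair with correlation $\varrho$.

**Lemma 4.** *Fix $f_+\in(0,1)$. For large $K$ there is a function $g$ with $|g|\le1-1/K$ and $\|g-\mathbf 1_T\|_\infty\le3/K$, such that*

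$$|G(\varrho)|\le C\lambda\exp\big(-(1-\eta)^4\Phi(f_+)K\big)\qquad\text{for all }|\varrho|\le f_+ .$$

*Proof.* Let $\varphi_k$ be the Hermite functions, which form an orthonormal basis of $L^2(\mathbb R,dy)$. We use the bound $|\varphi_k|\le1$ (Indritz, 1961). We also use Mehler's formula: for $0<\nu<1$, with a constant $C_\nu>0$,

$$\sum_{k\ge0}\nu^k\varphi_k(y)\varphi_k(y')=C_\nu\exp\Big(-\frac{(1+\nu^2)(y^2+y'^2)-4\nu yy'}{2(1-\nu^2)}\Big). \tag{10}$$

Put $\theta=\operatorname{arcosh}(1/f_+)$, $\kappa^2=\tanh\theta$ and $\psi_k(y)=\kappa^{-1/2}\varphi_k(y/\kappa)$. For $\nu=e^{-\theta}$,

$$\frac{2\nu}{1+\nu^2}=f_+,\qquad \frac{1-\nu^2}{1+\nu^2}=\kappa^2=\sqrt{1-f_+^2}.$$

By (10), the density of a standard normal pair with correlation $f_+$ is a constant multiple of $\sum_ke^{-\theta k}\psi_k(y)\psi_k(y')$. For bounded $g\in L^2(dy)$, therefore,

$$G(f_+)=C\sum_{k\ge0}e^{-\theta k}\langle g,\psi_k\rangle^2. \tag{11}$$

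Set $k_0=(1-\eta)^4K/\kappa^2$, and let $\Pi$ be the orthogonal projection onto the span of the $\psi_k$ with $k\le k_0$. We show that $\Pi\mathbf 1_T$ is uniformly small. Taking $y'=y$ and $\nu=e^{-2\tau}$ in (10), and keeping one term, gives

$$\varphi_k(y)^2\le C\exp(2k\tau-y^2\tanh\tau).$$

Fix $\tau>0$ with $\tanh\tau>(1-\eta)\tau$. On $T$ we have $(y/\kappa)^2\ge2k_0/(1-\eta)$. Hence $|\psi_k|\le Ce^{-c'K}$ on $T$ for all $k\le k_0$, with a constant $c'>0$. For large $K$,

$$\|\Pi\mathbf 1_T\|_\infty\le\sum_{k\le k_0}|\langle\mathbf 1_T,\psi_k\rangle|\,\|\psi_k\|_\infty\le C(k_0+1)\lambda e^{-c'K}\le1/K.$$

Define $g=(1-2/K)(\mathbf 1_T-\Pi\mathbf 1_T)$. Both uniform bounds in the lemma follow. Moreover, $\|g\|_2^2\le2\lambda$, and $g$ is orthogonal to every $\psi_k$ with $k\le k_0$. Equation (11) gives $G(f_+)\le C\lambda e^{-\theta k_0}$, where $\theta k_0=(1-\eta)^4\Phi(f_+)K$.

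Finally, let $\hat g_j$ be the coefficients of $g$ in the Hermite polynomials that are orthonormal for the standard normal law. Then $G(\varrho)=\sum_j\hat g_j^2\varrho^j$, so $|G(\varrho)|\le G(f_+)$ whenever $|\varrho|\le f_+$. $\square$

### B.4 Lower bound in Theorem 1

By continuity, choose $f_+\in(f,1)$ and $\eta\in(0,1)$ with

$$\limsup(\ln N)/K<(1-\eta)^4\Phi(f_+).$$

Take $g_z(x)=g(Z(x))$, with $g$ from Lemma 4. By fact (c) and Lemma 2, the hypothesis of Lemma 3 holds with $\gamma=1/K$ and

$$\Delta=C\lambda e^{-(1-\eta)^4\Phi(f_+)K}+e^{-\Omega(Hb)}.$$

Since $K=o(H)$, we have $NK\Delta\to0$. The expected total variation distance therefore tends to zero. Fact (b) and the bound $\|g-\mathbf 1_T\|_\infty\le3/K$ give $\mathbb E_zv(z)\to1$. Averaging (9) over the $z$ that satisfy (2), and using fact (a), we obtain

$$\mathcal E\ \ge\ \mathbb E_z|v(z)|-\sqrt{2NK\Delta}-\Pr_z[\text{(2) fails}]\ \longrightarrow\ 1. \qquad\square$$

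### B.5 Lower bound in Theorem 2

Choose $f_+\in(f,1)$, $\eta\in(0,1)$ and a positive integer $\ell$ with

$$\limsup\frac{\ln N}K<\frac{(1-\eta)^3}{f_++1/\ell}.$$

Use the policy of Section B.2. Let $R=1$ if $Z\ge(1-\eta)\lambda$, and $R=-1$ otherwise. By fact (b), $\mathbb E_zV^\pi\to1$.

The records ignore returns, so they are independent of $z$. Given the seed and all records, trajectory $i$ is uniform on its cell. Let $u_i$ be the fraction of that cell on which $Z\ge(1-\eta)\lambda$. Then $\mathbb Eu_i^\ell$ is the probability that $\ell$ independent draws from the cell all satisfy this inequality.

Each pair of draws is a twin pair. By Lemma 2, except with probability $\ell^2e^{-\Omega(Hb)}$, every pair agrees in at most $f_+H$ frames. For such draws, fact (c) shows that the average of their $Z$-values is a centred normal variable with variance at most $f_++1/\ell$. Hence

$$\mathbb Eu_i^\ell\le\exp\Big(-\frac{(1-\eta)^3K}{f_++1/\ell}\Big)+\ell^2e^{-\Omega(Hb)}.$$

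By Markov's inequality, $\Pr[\max_iu_i>1/2]\le2^\ell\sum_i\mathbb Eu_i^\ell\to0$. Outside this event,

$$\mathbb E[\hat V\mid z,\text{seed},\text{records}]=\sum_iW_i(2u_i-1)\le0,$$

so the conditional error is at least $V^\pi$. Averaging over the $z$ that satisfy (2) gives a worst-case error of at least $1-o(1)$. $\square$

### B.6 Proof of Corollary 1

Select $H'=\lceil\gamma H\rceil$ positions outside the fixed set, and place the task of Section B.4 on them. At all other steps, let $\pi=\mu$ and let the frames and actions have no effect on the return. Those steps can be treated as part of the public seed.

The rest of the record has $o(H'b)$ bits. For any fixed $f'\in(0,1)$, it can be padded to $\lfloor f'H'b\rfloor$ bits, and regime (3) then holds with $H'$ and $f'$. Since $\Phi(f')\to\infty$ as $f'\to0$, we can choose $f'$ with $\Phi(f')>\limsup(\ln N)/K$. The argument of Section B.4 now applies. $\square$

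### B.7 Proof of Theorem 3

Let the $z_t(o)$ be independent uniform signs, and put $Y=\prod_{t<H}z_t(o_t)$. A policy can maintain this product in one bit. Let $\pi=\mu$ before the last step, and let $\pi$ choose the last action $a$ with probability $\frac12(1+\beta aY)$. Then (2) holds with $K=\beta^2/2$.

Take $g_z(x)=\frac12a_HY$, so that $v(z)=\beta/2$. The average of $g_z(x)g_z(x')$ over $z$ vanishes unless the first $H-1$ frames of $x$ and $x'$ agree. By Lemma 2, Lemma 3 applies with $\gamma=1/2$ and $\Delta=\frac14\,2^{s-(H-1)b}$. The expected total variation distance is therefore at most

$$\sqrt{N\,2^{s-(H-1)b}}\le\tfrac12 .$$

For some $z$, the bound (9) is then at least $\beta/4$. $\square$
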